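# The number of prior networks needed by a quadratic inference function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Quadratic inference functions for networked data receive prior knowledge through adjacency matrices, which record edges but not their strengths. This paper asks how many such matrices make up for the missing strengths. We work in the linear marginal model. The worst case is taken over covariate distributions, and over correlation matrices of bounded condition number whose conditional independence graph has degree at most $\Delta$. The $K$ networks may have loops and may be chosen with knowledge of the true correlation. We show that the guaranteed Godambe information has an all-or-nothing transition near $\Delta=K^K$. If $\Delta^{1/K}/K\to\infty$, the best $K$ networks guarantee no more in the limit than none, whether or not a fixed number of powers of the covariance matrix are also used. If $\Delta^{1/K}/K\to0$, they guarantee an efficiency tending to one. The number required is thus asymptotic to $\log\Delta/\log\log\Delta$, whereas for nested networks it is of order $\log\Delta$. For any given accuracy, a bounded number suffices if the inverse correlation matrix is diagonally dominant. One suffices if the covariates are constant within a few large regions and the model includes their subject-level main effects.

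*Some key words*: Adjacency matrix; Coin weighing; Godambe information; Matrix discrepancy; Quadratic inference function; Subset sum.

## 1. INTRODUCTION

When responses are measured at the nodes of a network, efficient regression weights the residuals by the inverse of their covariance matrix $V$. The quadratic inference function of Qu et al. (2000) replaces this inverse by a combination of known basis matrices with entries 0 and 1. Zhou & Song (2016) interpreted those matrices as adjacency matrices, so that an expert can contribute to the analysis by drawing a graph. Their hybrid estimator blends one such prior network with the sample covariance matrix.

The attraction of a graph is that nobody has to attach numbers to its edges, but $V^{-1}$ does have numbers on its edges. Several graphs, each with a free coefficient, can imitate these numbers to some extent. How many are needed? Zhou & Song (2016) found in simulations that an additional basis matrix helped little. On the other hand, an exact representation of $V^{-1}$ can require a number of basis matrices that grows with the number of edges. We have not found a study of what lies between these extremes.

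Earlier work addresses neighbouring questions. The worst-case efficiency of working independence is given by the Kantorovich inequality and its extensions (Bloomfield & Watson, 1975; Knott, 1975). Qu & Lindsay (2003) use powers of $V$ as basis matrices, and the Chebyshev bound for conjugate gradients (Greenbaum, 1997) applies to their method. Zhou & Qu (2012) select basis matrices from a list of candidates, while Young & Shah (2024) and Chaudhuri (2026) minimize the variance of the estimator within a given working family. The coloured graphical models of Højsgaard & Lauritzen (2008) assume that $V^{-1}$ is a combination of disjoint graphs. Combinations of overlapping binary matrices are used to compress neural networks (Lin et al., 2017). None of these determines the efficiency that $K$ adjacency matrices can guarantee.

We show that, for a bounded condition number, the answer is governed by the largest degree $\Delta$ of the conditional independence graph and not by the number of nodes. With slightly fewer than $\log\Delta/\log\log\Delta$ networks, even an expert who knows $V$ cannot improve, in the limit, on the guarantee available without any network. With slightly more, that expert can remove almost all loss, for every covariate distribution at once. In particular, as $\Delta$ grows, the worst-case efficiency of the optimally tuned hybrid estimator tends to that of its data-driven part alone.

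The rate arises because every entry of a combination of $K$ adjacency matrices is a subset sum of the $K$ coefficients. A lemma of Goemans, reported by Radzik (1998), says that a geometrically increasing sequence of such sums has length $O(K\log K)$. Goldmann showed that this order is attained, using the construction of Håstad (1994); Hadzhi-Manich (2023) quotes the maximal length as $(K/2)\log_2K+O(K\log\log K)$. We need a covering form of the upper bound with remainder $O(K)$, and a construction that approximates every number in a long range. Our construction adapts the coin-weighing method of Lindström (1965, 1971) and Cantor & Mills (1966). The discrepancy theorem of Kyng et al. (2020) then turns accuracy of entries into efficiency.

## 2. FRAMEWORK

### 2·1. *Estimating functions*

Let $(y_i,x_i)$ $(i=1,\ldots,n)$ be independent copies of $(y,x)$, where $y$ holds the responses at $m$ nodes and $x$ is an $m\times p$ matrix. We assume that
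$$
y=x\beta+\epsilon,\qquad E(\epsilon\mid x)=0,\qquad \operatorname{var}(\epsilon\mid x)=V,
$$
with $V$ positive definite. A *design* is a distribution of $x$ for which $E(x^{\mathrm T}x)$ is finite and nonsingular. We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Matrix inequalities refer to the positive semidefinite order.

Given basis matrices spanning a linear space $\mathcal M$, the extended score $g$ stacks the vectors $x^{\mathrm T}M(y-x\beta)$, one for each basis matrix $M$. Its Godambe information is $J=G^{\mathrm T}\Gamma^{+}G$, where $G=-E(\partial g/\partial\beta^{\mathrm T})$ and $\Gamma^+$ is the Moore–Penrose inverse of $\Gamma=\operatorname{var}(g)$. Under the usual conditions, $J^{-1}$ is the asymptotic variance of the quadratic inference function estimator as $n\to\infty$ with the network fixed (Hansen, 1982; Qu et al., 2000). All our results concern $J$.

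The oracle score is $s=x^{\mathrm T}V^{-1}\epsilon$, with information $J_0=\operatorname{var}(s)$. Since $G=E(gs^{\mathrm T})$, linear projection gives
$$
J_0-J=\min_D\operatorname{var}(s-Dg), \tag{1}
$$
where $D$ ranges over nonrandom matrices. Hence $J$ depends on the basis only through $\mathcal M$.

### 2·2. *Worst-case loss*

Let $\ell(V,\mathcal M)$ be the smallest number such that $J\geq\{1-\ell(V,\mathcal M)\}J_0$ for every design. This loss is unchanged when $V$ is multiplied by a positive constant. It has the following expression, which resembles the matrix approximation problems of Greenbaum & Trefethen (1994).

**LEMMA 1.** *For every $p\geq1$,*
$$
\ell(V,\mathcal M)=\min_{W\in\mathcal M}\|I-V^{1/2}WV^{1/2}\|^2 .
$$
*Moreover, $J=\{1-\ell(V,\mathcal M)\}J_0$ for some Gaussian design.*

All proofs are given in the Appendix.

Put $\mathcal M_d=\operatorname{span}(I,V,\ldots,V^d)$. The case $d=0$ is working independence, and $d=1$ is the method of Qu & Lindsay (2003) with the sample covariance replaced by its limit. If the condition number of $V$ is at most $\kappa>1$, Lemma 1 and the Chebyshev bound give
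$$
\ell(V,\mathcal M_d)\leq\rho_d=\left\{T_{d+1}\left(\frac{\kappa+1}{\kappa-1}\right)\right\}^{-2}, \tag{2}
$$
where $T_{d+1}$ is the Chebyshev polynomial of degree $d+1$. For example, $\kappa=10$ gives $\rho_0\approx0{\cdot}67$ and $\rho_1\approx0{\cdot}25$. A prior network is meant to improve on this guarantee.

### 2·3. *Prior networks*

A *network* is a symmetric $m\times m$ matrix with entries 0 and 1. Loops are allowed, as they are in the usual basis for a first-order autoregression. For $\Pi=(\Pi_1,\ldots,\Pi_K)$, let
$$
\mathcal M_d(\Pi)=\operatorname{span}(I,V,\ldots,V^d,\Pi_1,\ldots,\Pi_K).
$$
With unit variances, the hybrid score of Zhou & Song (2016) has basis matrices $I$ and $\gamma\Pi_1+(1-\gamma)V$. By (1), its information is at most that of $\mathcal M_1(\Pi_1)$, whatever the shrinkage coefficient $\gamma$.

Let $\mathcal V(m,\Delta,\kappa)$ be the set of $m\times m$ correlation matrices with condition number at most $\kappa$ whose inverse has at most $\Delta$ nonzero off-diagonal entries in each row. We call the graph of these entries the conditional independence graph, as in the Gaussian case. Taking $\Delta=m-1$ imposes no sparsity. Our object of study is
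$$
L_K=\sup_{V\in\mathcal V(m,\Delta,\kappa)}\ \min_{\Pi_1,\ldots,\Pi_K}\ \ell\{V,\mathcal M_d(\Pi)\}.
$$
The networks are chosen after $V$, so $L_K$ measures only the cost of expressing perfect knowledge through $K$ graphs.

## 3. MAIN RESULTS

### 3·1. *Subset sums*

For $a\in\mathbb R^K$, let $\Sigma(a)=\{a^{\mathrm T}u:u\in\{0,1\}^K\}$. A symmetric matrix has the form $\sum_ka_k\Pi_k$ for some networks if and only if its entries lie in $\Sigma(a)$.

In a well-conditioned inverse correlation matrix, a subregion of $N$ nodes can have off-diagonal entries of order $N^{-1/2}$ that together have a substantial effect. Subregions of different sizes therefore call for subset sums at all orders of magnitude from $\Delta^{-1/2}$ to 1. The next two lemmas show that $K$ numbers can fill a range of about $K^{K/2}$, and no more.

**LEMMA 2.** *For every $a\in\mathbb R^K$, the set $\{\log|\sigma|:\sigma\in\Sigma(a),\ \sigma\neq0\}$ can be covered by at most $K$ closed intervals of total length at most $K\log(2K^{1/2})$.*

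**LEMMA 3.** *Let $0<\varepsilon\leq1$ and suppose that $R=(\varepsilon K^{1/2}/64)^K>1$. There exists $a\in\mathbb R^K$ such that every $t\in[-R,R]$ satisfies $\sigma^-\leq t\leq\sigma^+$ for some $\sigma^-,\sigma^+\in\Sigma(a)$ with $\sigma^+-\sigma^-\leq\max(2,\varepsilon|t|)$.*

### 3·2. *The threshold*

**THEOREM 1.** *Fix $\kappa>1$ and an integer $d\geq0$. There is a constant $C$, depending only on $\kappa$ and $d$, such that for all integers $K\geq1$ and $m>\Delta\geq1$,*
$$
\rho_d-C\zeta^{-1/4}\leq L_K\leq\min(\rho_d,\,C\zeta),\qquad \zeta=\Delta^{1/K}/K .
$$
*The bound $C\zeta$ is achieved without powers of $V$, by subgraphs of the conditional independence graph with loops added. The lower bound remains valid if directed networks are allowed.*

Thus $L_K\to\rho_d$ if $\zeta\to\infty$, and $L_K\to0$ if $\zeta\to0$. To first order, the number of networks needed does not depend on the accuracy sought, on $\kappa$ or on $d$.

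**COROLLARY 1.** *Fix $\kappa>1$, $d\geq0$ and $\delta\in(0,\rho_d)$, and let $K^*$ be the smallest $K$ with $L_K\leq\delta$. As $\Delta\to\infty$, uniformly in $m>\Delta$,*
$$
K^*=\frac{\log\Delta}{\log\log\Delta-\log\log\log\Delta+O(1)} .
$$

For the hybrid estimator, take $K=d=1$. The proof of Theorem 1 gives a correlation matrix such that, for every prior network, some Gaussian design has information at most $(1-\rho_1+C\Delta^{-1/4})J_0$ for all $\gamma$ simultaneously. The choice $\gamma=0$, which ignores the prior, already guarantees $(1-\rho_1)J_0$.

Networks obtained by thresholding a weighted graph at several levels are nested, and those obtained by classifying its edges are disjoint. Either restriction changes the rate.

**PROPOSITION 1.** *In the setting of Corollary 1, suppose that the networks are required to be nested, or to be pairwise disjoint. Then the smallest number that guarantees loss at most $\delta$ lies between two positive constant multiples of $\log\Delta$, for all large $\Delta$.*

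### 3·3. *Independent covariates*

The unfavourable design in Theorem 1 depends on the networks. However, full efficiency has the same threshold for a single ordinary design. If the entries of $x$ are independent standard normal variables, then (1) gives $J=j(\mathcal M)I_p$ and $J_0=j_0I_p$, where
$$
j(\mathcal M)=\max_{W\in\mathcal M}\{2\operatorname{tr}(W)-\operatorname{tr}(WVW^{\mathrm T})\},\qquad j_0=\operatorname{tr}(V^{-1}). \tag{3}
$$

**THEOREM 2.** *Fix $\kappa>1$ and $d\geq0$. There is a sequence of $m\times m$ correlation matrices, with condition numbers at most $\kappa$, for which $j(\mathcal M_d)/j_0$ converges to a limit less than one and the following holds. If $K=K(m)$ satisfies $K\log K/\log m\to\theta\in[0,1]$, then*
$$
\limsup_{m\to\infty}\ \max_{\Pi_1,\ldots,\Pi_K}\ \frac{j\{\mathcal M_d(\Pi)\}-j(\mathcal M_d)}{j_0-j(\mathcal M_d)}\leq\theta .
$$

For these matrices, any fixed number of networks recovers a vanishing share of the information missed by $\mathcal M_d$. If instead $K\log K/\log m\to\theta>1$, Theorem 1 with $\Delta=m-1$ shows that the best share tends to one.

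## 4. TWO FAVOURABLE SETTINGS

### 4·1. *Diagonally dominant dependence*

Call $V^{-1}$ diagonally dominant if each diagonal entry is at least the sum of the moduli of the other entries in its row. This holds for exchangeable correlation with a positive parameter, for first-order autoregressions, and for block-diagonal matrices built from these.

**PROPOSITION 2.** *Suppose that $V^{-1}$ is diagonally dominant and has condition number at most $\kappa$. For each $K\geq2$ there are $K$ networks with $\ell\{V,\mathcal M_0(\Pi)\}\leq2312\,\kappa^22^{-K}$.*

Neither the degree nor the number of nodes appears in this bound. All three correlation structures in §4 of Zhou & Song (2016) are of this type, so the difficulty described by Theorem 1 is absent from them.

### 4·2. *Regional covariates*

Partition the nodes into $b$ regions, each containing at least $m_0$ nodes. Call a design *regional* if each column of $x$ is constant within regions and $\mathbf 1\mathbf 1^{\mathrm T}x=xD$ for a nonrandom matrix $D$, where $\mathbf 1$ is the vector of ones. The second condition says that the average of each covariate over the nodes is included in the model as a subject-level effect. The infant memory model of Zhou & Song (2016, §5) has this form, with $b=7$.

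**THEOREM 3.** *Let $V$ have condition number at most $\kappa$. There is a single network $\Pi_1$, depending only on $V$ and the partition, such that the basis $(I,\Pi_1)$ gives*
$$
J\geq\left(1-\frac{144\kappa^2bm}{m_0^2}\right)J_0
$$
*for every regional design.*

For a fixed number of regions of comparable size, the loss is $O(1/m)$. The network in the proof need not resemble the conditional independence graph. A regional design depends on a network only through the number of neighbours that each node has in each region, and these counts can encode the missing strengths.

The obvious network, which joins all pairs of nodes within each region, does not use this freedom. If the columns of $x$ are all the products of some subject-level variables with the region indicators, that network satisfies $\Pi_1x=xD'$ for a nonrandom $D'$. By (1), it then adds nothing to working independence.

## 5. DISCUSSION

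Our lower bounds apply however the networks are obtained. The upper bounds are existence results that use the true $V$, and an analyst with that knowledge would do better to supply $V^{-1}$ itself. Their role is to show that the lower bounds identify the correct rate. The practical suggestion is to retain edge weights when they are available, especially if subregions differ greatly in size or strength of dependence.

The constants are large, so the bounds are not numerically informative for a few dozen nodes. We have not determined $L_K$ when $\zeta$ stays bounded away from zero and infinity. Nor have we considered the sampling error in $V$ and $\Gamma$ when $m$ grows with $n$. Finally, products such as $\Pi_1\Pi_2$ or $\Pi_1V$ are not covered by Lemma 2, and admitting them as basis matrices might reduce the number of networks needed.

## APPENDIX

### *Proof of Lemma* 1

Put $z=V^{-1/2}x$ and $B_W=I-V^{1/2}WV^{1/2}$. Then $J_0=E(z^{\mathrm T}z)$ and $s-x^{\mathrm T}W\epsilon=z^{\mathrm T}B_WV^{-1/2}\epsilon$. By (1), for every $W\in\mathcal M$,
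$$
J_0-J\leq E(z^{\mathrm T}B_WB_W^{\mathrm T}z)\leq\|B_W\|^2J_0 .
$$

Conversely, let the columns of $z$ be independent $N(0,S)$ vectors, where $S\geq0$ and $\operatorname{tr}(S)=1$. Components of $s$ and $g$ that belong to different columns are uncorrelated. Hence $J_0=I_p$ and $J_0-J=\min_W\operatorname{tr}(SB_WB_W^{\mathrm T})I_p$. The trace is continuous, convex in $W$ and linear in $S$, and $S$ ranges over a compact convex set. By the minimax theorem (Sion, 1958),
$$
\max_S\min_W\operatorname{tr}(SB_WB_W^{\mathrm T})=\min_W\max_S\operatorname{tr}(SB_WB_W^{\mathrm T})=\min_W\|B_W\|^2 .
$$
A maximizing $S$ gives the required design. $\square$

### *Proof of Lemma* 2

We may assume that $a\neq0$. Let $\sigma_1<\cdots<\sigma_h$ be the distinct moduli of the nonzero subset sums. Write $\sigma_l=a^{\mathrm T}u_l$, where $u_l$ or $-u_l$ lies in $\{0,1\}^K$, and put $r_l=\sigma_l/\sigma_{l-1}$. Let $U$ be the span of the $u_l$, with dimension $k\leq K$. Let $\mathcal N$ be the set of the $k-1$ indices $l\geq2$ for which $u_l\notin\operatorname{span}(u_1,\ldots,u_{l-1})$. For $l\in\mathcal N$ define
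$$
w_l=u_l-r_lu_{l-1},
$$
so that $a^{\mathrm T}w_l=0$ and $\|w_l\|\leq2r_lK^{1/2}$.

Write vol for the square root of a Gram determinant. The systems $(u_1;u_l,\,l\in\mathcal N)$ and $(u_1;w_l,\,l\in\mathcal N)$ differ by a triangular transformation with unit diagonal. The first consists of independent integer vectors, so $\operatorname{vol}(u_1;w_l,\,l\in\mathcal N)\geq1$. In particular the $w_l$ form a basis of $U\cap a^\perp$, a space that contains $u_h-(\sigma_h/\sigma_1)u_1$. Hadamard's inequality now gives
$$
\prod_{l=2}^hr_l=\frac{\sigma_h}{\sigma_1}=\frac{\operatorname{vol}(u_h;w_l,\,l\in\mathcal N)}{\operatorname{vol}(u_1;w_l,\,l\in\mathcal N)}\leq K^{1/2}\prod_{l\in\mathcal N}(2r_lK^{1/2}).
$$
The product of the $r_l$ with $l\notin\mathcal N$ is therefore at most $(2K^{1/2})^K$. Removing the gaps $(\log\sigma_{l-1},\log\sigma_l)$, $l\in\mathcal N$, from $[\log\sigma_1,\log\sigma_h]$ leaves the required intervals. $\square$

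### *Proof of Lemma* 3

Identify each $j\in\{0,\ldots,K-1\}$ with the set of positions of the ones in its binary expansion, and let $|j|$ be the size of this set. Then $k\subseteq j$ implies $k\leq j$. Position $u$ belongs to at least $(K-2^u)/2$ of these integers. Summing over $0\leq u\leq\log_2K$ gives $\sum_j|j|\geq(K/2)\log_2K-K$. With $b_j=2^{|j|-1}$ and $c=4/\varepsilon$, it follows that
$$
\prod_{j=0}^{K-1}\frac{b_j}{4c}\geq\left(\frac{K^{1/2}}{16c}\right)^K=R>1. \tag{A1}
$$

Call $j$ active if $b_j\geq4c$. By (A1) there are active indices, say $j_1<\cdots<j_h$, and 0 is not among them. Set $v_j=0$ for inactive $j$, $v_{j_1}=1$ and $v_{j_{l+1}}=b_{j_l}v_{j_l}/c$. Successive nonzero weights increase by a factor of at least 4. Hence, for active $j$,
$$
\sum_{k\leq j}v_k\leq\frac43v_j,\qquad \sum_{k<j}b_kv_k\leq\frac43cv_j\leq\frac13b_jv_j. \tag{A2}
$$

For a function $\phi$ on $\{0,\ldots,K-1\}$, define
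$$
\hat\phi(k)=\sum_{i\subseteq k}(-1)^{|k|-|i|}\phi(i),\qquad \Lambda(\phi)=\sum_kv_k\hat\phi(k).
$$
Since $\Lambda$ is linear, $\Lambda(\phi)=\sum_ia_i\phi(i)$ for some $a\in\mathbb R^K$. Its values on zero-one functions form $\Sigma(a)$.

Fix an active $j$. For a family $\mathcal F$ of subsets of $j$, let $\phi(i)$ be the indicator that $i\cap j\in\mathcal F$. If $k\not\subseteq j$, pairing terms that differ in one fixed element of $k\setminus j$ shows that $\hat\phi(k)=0$. If $k\subseteq j$, then
$$
\hat\phi(k)=\sum_{i\in\mathcal F,\ i\subseteq k}(-1)^{|k|-|i|}.
$$
This has modulus at most $b_k$ when $k\neq0$, and changes by at most 1 when one set is added to $\mathcal F$.

Start from the empty family and add, one at a time, the $b_j$ sets $i\subseteq j$ for which $|j|-|i|$ is even. By (A2), $\Lambda(\phi)$ moves from 0 to at least $b_jv_j/2$ in steps of modulus at most $2v_j$. Using the sets of odd parity instead takes it to at most $-b_jv_j/2$. Consequently, every $t$ with $|t|\leq R_l=b_{j_l}v_{j_l}/2$ lies between two subset sums at distance at most $2v_{j_l}$.

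For $|t|\leq R_1$ this distance is at most 2. For $R_l<|t|\leq R_{l+1}$ it is at most $2v_{j_{l+1}}=\varepsilon R_l\leq\varepsilon|t|$. Finally, $R_h=(c/2)\prod_l(b_{j_l}/c)\geq R$, because the inactive factors in (A1) are less than one. $\square$

### *A rounding lemma*

We use Theorem 1.4 of Kyng et al. (2020). If $\xi_e$ are finitely many independent real random variables with finite supports and $u_e$ are vectors, then some outcome satisfies
$$
\Big\|\sum_e\{\xi_e-E(\xi_e)\}u_eu_e^{\mathrm T}\Big\|\leq4\Big\|\sum_e\operatorname{var}(\xi_e)(u_eu_e^{\mathrm T})^2\Big\|^{1/2}. \tag{A3}
$$

**LEMMA A1.** *Let $V$ have condition number at most $\kappa$, and put $\Omega=V^{-1}/\|V^{-1}\|$. Let $\sigma^-_{jk}\leq\Omega_{jk}\leq\sigma^+_{jk}$ be symmetric arrays, and put*
$$
\nu^2=\max_j\sum_k(\sigma^+_{jk}-\Omega_{jk})(\Omega_{jk}-\sigma^-_{jk}).
$$
*There is a symmetric $W$ with $W_{jk}\in\{\sigma^-_{jk},\sigma^+_{jk}\}$ such that $\ell(V,\mathcal M)\leq289\kappa^2\nu^2$ whenever $W\in\mathcal M$.*

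*Proof.* For $j<k$, let $\xi_{jk}$ be independent, with values $\sigma^\pm_{jk}$ and mean $\Omega_{jk}$. Their variances are the summands in $\nu^2$. Take $u_{jk}=e_j+e_k$, where the $e_j$ are coordinate vectors. Then
$$
(u_{jk}u_{jk}^{\mathrm T})^2\leq4(e_je_j^{\mathrm T}+e_ke_k^{\mathrm T}),
$$
so the right side of (A3) is at most $8\nu$. Let $W_{jk}=W_{kj}=\xi_{jk}$ for an outcome satisfying (A3). The off-diagonal part of $W-\Omega$ equals that of the matrix on the left of (A3), and so has norm at most $16\nu$.

Round each diagonal entry to the nearer of its two values, with error at most $\nu$. Then $\|W-\Omega\|\leq17\nu$. The matrix $W'=\|V^{-1}\|W$ satisfies $\|I-V^{1/2}W'V^{1/2}\|\leq17\kappa\nu$, and Lemma 1 applies. $\square$

### *Construction of unfavourable blocks*

Let $q$ be the smallest prime with $q\geq d+2$. Put
$$
\lambda_u=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{u\pi}{d+1}\qquad(u=0,\ldots,d+1),
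$$
and $\lambda_u=1$ for $d+1<u<q$. Let $\bar\lambda=q^{-1}\sum_u\lambda_u$.

The blocks are built from the inner product over the field $\mathbb F_q$, the standard example of a bent function (Rothaus, 1976, for $q=2$). For $r\geq1$, index $N=q^{2r}$ nodes by $\mathbb F_q^r\times\mathbb F_q^r$. The characters of this group are $(z,z')\mapsto\omega^{\xi\cdot z+\xi'\cdot z'}$, where $\omega=\exp(2\pi\mathrm i/q)$. Let $P_u$ be the orthogonal projection onto the characters with $\xi\neq0$ and $\xi\cdot\xi'=u$, and let $P_*$ be that onto the characters with $\xi=0$. These projections sum to $I$. They are real and symmetric, since each set of characters is closed under conjugation.

At two nodes with difference $(z,z')$, the entry of $P_u$ is
$$
N^{-1}\sum_{\xi\neq0}\omega^{\xi\cdot z}\sum_{\xi':\,\xi\cdot\xi'=u}\omega^{\xi'\cdot z'}.
$$
The inner sum vanishes unless $z'$ is a multiple of $\xi$, in which case it has modulus $q^{r-1}$. If $z'\neq0$, only $q-1$ values of $\xi$ contribute. If $z'=0$ and $z\neq0$, the entry equals $-q^{r-1}/N$. Therefore
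$$
(P_u)_{jj}=\frac{1-q^{-r}}q\geq\frac1{2q},\qquad |(P_u)_{jk}|\leq N^{-1/2}\quad(j\neq k), \tag{A4}
$$
while $(P_*)_{jj}=q^{-r}$. The matrix
$$
V_r=\sum_u\lambda_uP_u+\bar\lambda P_*
$$
has eigenvalues in $[1,\kappa]$ and constant diagonal $\bar\lambda$.

For a polynomial $f$ of degree at most $d$, put $\tau(f)=1+\max_{1\leq t\leq\kappa}|f(t)-f(\lambda_0)|$. This factor allows for cancellation between $f(V_r)$ and the networks.

**LEMMA A2.** *There is a constant $C_0>1$, depending only on $\kappa$ and $d$, with the following property. Let $H\geq C_0$ and $\tau=\tau(f)$. Let $A$ be an $N\times N$ matrix with no off-diagonal entry whose modulus lies in $(\tau q^{-r}/H,\ \tau q^{-r}H)$. If $W=f(V_r)+A$ satisfies $\|W\|_F\leq2N^{1/2}$, then $w_u=\operatorname{tr}(WP_u)/\operatorname{tr}(P_u)$ satisfies*
$$
|w_u|\leq2(2q)^{1/2},\qquad |w_u-f(\lambda_u)-\operatorname{tr}(A)/N|\leq C_0/H\qquad(u=0,\ldots,q-1).
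$$

*Proof.* The first bound follows from (A4) and the Cauchy–Schwarz inequality.

Let $A^\circ$ be the off-diagonal part of $A$. It is also the off-diagonal part of $W-\{f(V_r)-f(\lambda_0)I\}$, so $\|A^\circ\|_F\leq2\tau N^{1/2}$. Since $q^{-r}=N^{-1/2}$, the hypothesis gives, for $j\neq k$,
$$
|A_{jk}|\leq\frac{\tau}{HN^{1/2}}+\frac{N^{1/2}A_{jk}^2}{\tau H}.
$$
Hence $\sum_{j\neq k}|A_{jk}|\leq5\tau N^{3/2}/H$. By (A4),
$$
|w_u-f(\lambda_u)-\operatorname{tr}(A)/N|=\frac{|\operatorname{tr}(A^\circ P_u)|}{\operatorname{tr}(P_u)}\leq\frac{10q\tau}H. \tag{A5}
$$

It remains to bound $\tau$. Subtracting the case $u=0$ gives $|f(\lambda_u)-f(\lambda_0)|\leq4(2q)^{1/2}+20q\tau/H$. Lagrange interpolation at $\lambda_0,\ldots,\lambda_d$ then yields
$$
\tau\leq1+C_1\{4(2q)^{1/2}+20q\tau/H\},
$$
where $C_1$ depends only on $\kappa$ and $d$. If $H\geq40qC_1$, then $\tau\leq2+8C_1(2q)^{1/2}$, and (A5) gives the second bound. $\square$

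Given $a\in\mathbb R^K$, $f$ and $H>1$, call an integer $r$ *occupied* if some element of $\Sigma(a)$ has modulus in $(\tau q^{-r}/H,\ \tau q^{-r}H)$, where $\tau=\tau(f)$. The points $\log(\tau q^{-r})$ are spaced $\log q$ apart. Enlarging each interval in Lemma 2 by $\log H$ at both ends shows that the number of occupied integers is at most
$$
K\log(2qH^2K^{1/2})/\log q . \tag{A6}
$$

### *Proof of Theorem* 1

*Upper bound.* The inequality $L_K\leq\rho_d$ follows from (2). Put
$$
\varepsilon^2=4096\,\{K(\Delta+1)\}^{1/K}/K .
$$
Since $K(\Delta+1)\leq2^K\Delta$, we have $\varepsilon^2\leq8192\zeta$. If $\varepsilon>1$, then $L_K\leq1\leq8192\zeta$. Otherwise apply Lemma 3, in which $R=\{K(\Delta+1)\}^{1/2}>1$, and divide $a$ by $R$. Every $t\in[-1,1]$ now lies between subset sums at distance at most $\max(2/R,\varepsilon|t|)$.

Use these sums in Lemma A1, taking $\sigma^\pm_{jk}=0$ when $\Omega_{jk}=0$. Each row of $\Omega$ has Euclidean norm at most 1 and at most $\Delta+1$ nonzero entries. Thus
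$$
\nu^2\leq(\Delta+1)/R^2+\varepsilon^2/4\leq1/K+2048\zeta\leq2049\zeta .
$$
For each pair $j\leq k$, choose a subset of the components of $a$ with sum $W_{jk}$, taking the empty subset when $W_{jk}=0$. Let $\Pi_l$ join $j$ and $k$ when that subset contains the $l$th component. Then $W=\sum_la_l\Pi_l$, each $\Pi_l$ vanishes wherever $V^{-1}$ does, and the loss is at most $6\times10^5\kappa^2\zeta$.

*Lower bound.* Put $H=\{\zeta/(8q^4)\}^{1/4}$. If $H<C_0$, the bound is trivial for large enough $C$, so suppose that $H\geq C_0$. Let $r_1$ be the largest integer with $2q^{2r_1}\leq\Delta$. Then
$$
1<(2qH^2K^{1/2})^{2K}=\Delta/(2q^2)^K<q^{2r_1},
$$
so $r_1\geq1$ and (A6) is less than $r_1$. Let
$$
V=\text{block-diag}(V_1,\ldots,V_{r_1},\bar\lambda I).
$$
The first $r_1$ blocks use at most $\Delta$ nodes, so $V/\bar\lambda\in\mathcal V(m,\Delta,\kappa)$.

Take any $K$ networks, directed or not. Let $W=f(V)+\sum_ka_k\Pi_k$ attain the minimum in Lemma 1, and put $\eta=\|I-V^{1/2}WV^{1/2}\|$. Comparison with $W=0$ gives $\eta\leq1$. Since $V\geq I$, it follows that $\|W\|\leq2$.

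Some $r\in\{1,\ldots,r_1\}$ is unoccupied, and Lemma A2 applies to the corresponding diagonal block $W_r$ of $W$. Taking the trace of $P_u(I-V_r^{1/2}W_rV_r^{1/2})$ shows that $|1-\lambda_uw_u|\leq\eta$. Hence, for a suitable constant $c$, the polynomial $Q(t)=1-t\{f(t)+c\}$ satisfies
$$
\max_u|Q(\lambda_u)|\leq\eta+\kappa C_0/H .
$$

The polynomial $Q^*(t)=\rho_d^{1/2}T_{d+1}\{(\kappa+1-2t)/(\kappa-1)\}$ has $Q^*(0)=1$ and alternates between $\pm\rho_d^{1/2}$ at $\lambda_0,\ldots,\lambda_{d+1}$. If $\max_u|Q(\lambda_u)|<\rho_d^{1/2}$, then $Q^*-Q$ would have $d+1$ sign changes in $(1,\kappa)$ and a zero at the origin. This is impossible, as its degree is at most $d+1$. Therefore $\eta\geq\rho_d^{1/2}-\kappa C_0/H$, and $\eta^2\geq\rho_d-2\kappa C_0/H$. $\square$

### *Proof of Corollary* 1

The lower bound of Theorem 1 at $K^*$ shows that $\Delta^{1/K^*}/K^*$ is bounded above, so $K^*\to\infty$. The upper bound at $K^*-1$ shows that $\Delta^{1/(K^*-1)}/(K^*-1)$ is bounded away from zero. Hence $\log\Delta=K^*\{\log K^*+O(1)\}$. Taking logarithms twice gives $\log K^*=\log\log\Delta-\log\log\log\Delta+o(1)$, and the result follows. $\square$

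### *Proof of Proposition* 1

For nested or disjoint networks, the entries of $\sum_ka_k\Pi_k$ take at most $K$ nonzero values. If occupied integers are defined by these values alone, (A6) becomes $K\log(qH^2)/\log q$. The proof of the lower bound in Theorem 1 then applies with $H^4=\Delta^{1/K}/(2q^4)$. It gives a loss of at least $\rho_d-C\Delta^{-1/(4K)}$, so loss at most $\delta$ requires $K$ to be at least a constant multiple of $\log\Delta$.

Conversely, apply Lemma A1 with the grid consisting of 0 and $\pm(1+\varepsilon)^{-i}$ $(i=0,\ldots,i_1)$, where $i_1$ is the least integer with $(1+\varepsilon)^{-i_1}\leq\varepsilon(\Delta+1)^{-1/2}$. Each $t\in[-1,1]$ lies between grid points at distance at most $\varepsilon\max\{|t|,(\Delta+1)^{-1/2}\}$, so $\nu^2\leq\varepsilon^2/2$. The loss is at most $\delta$ for a small fixed $\varepsilon$. The level sets of the nonzero values of $W$ are $O(\log\Delta)$ disjoint networks. Their successive unions are nested and have the same span. $\square$

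### *Proof of Theorem* 2

For large $m$, let $r_1$ be the largest integer with $q^{2r_1}\leq m/\log m$, so that $r_1\log q\sim(\log m)/2$. Let $V$ be block diagonal, with $\lfloor m/(r_1q^{2r})\rfloor$ copies of $V_r$ for each $r=1,\ldots,r_1$ and with $\bar\lambda I$ on the remaining nodes. Each $r$ accounts for at most $m/r_1$ nodes, and at most $2m/\log m$ nodes remain. Dividing $V$ by $\bar\lambda$ gives a correlation matrix and leaves the ratios in the theorem unchanged.

Put
$$
\alpha=\frac1q\sum_u\lambda_u^{-1},\qquad \alpha_d=\max_{\deg f\leq d}\frac1q\sum_u\{2f(\lambda_u)-\lambda_uf(\lambda_u)^2\}.
$$
Then $0\leq\alpha_d<\alpha$, because $1-tf(t)$ cannot vanish at $d+2$ points. The empirical eigenvalue distribution of $V$ converges to the distribution of $\lambda_u$ with $u$ uniform, so $j_0/m\to\alpha$. By (3), $j(\mathcal M_d)/m$ is the maximum of a quadratic function of the coefficients of $f$. The coefficients of this quadratic converge and its limit is strictly concave, so $j(\mathcal M_d)/m\to\alpha_d$.

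Fix $H\geq C_0$ and take any $W=f(V)+\sum_ka_k\Pi_k$. Since $V$ is block diagonal, deleting the off-diagonal blocks of $W$ cannot decrease the objective in (3). A diagonal block $W_r$ that corresponds to a copy of $V_r$ contributes
$$
\Phi=2\operatorname{tr}(W_r)-\operatorname{tr}(W_rV_rW_r^{\mathrm T})\leq\operatorname{tr}(V_r^{-1})\leq N\alpha .
$$
The remaining nodes contribute at most $o(m)$.

Suppose that $r$ is unoccupied. If $\Phi\geq0$, then $\|W_r\|_F^2\leq2\operatorname{tr}(W_r)\leq2N^{1/2}\|W_r\|_F$, so Lemma A2 applies. Using $\|W_rP_u\|_F^2\geq w_u^2\operatorname{tr}(P_u)$, we obtain
$$
\Phi\leq\sum_u\operatorname{tr}(P_u)(2w_u-\lambda_uw_u^2)+\operatorname{tr}(P_*)\leq N(\alpha_d+C_2/H+q^{-r}),
$$
where $C_2$ depends only on $\kappa$ and $d$. The last step holds because the $w_u$ are bounded and lie within $C_0/H$ of the values of a polynomial of degree at most $d$. The final bound on $\Phi$ is trivial if $\Phi<0$.

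Summing over blocks and using (A6) gives, uniformly in the networks,
$$
\frac{j\{\mathcal M_d(\Pi)\}}m\leq\alpha_d+\frac{C_2}H+(\alpha-\alpha_d)\frac{K\log(2qH^2K^{1/2})}{r_1\log q}+o(1).
$$
The hypothesis implies that $K=o(\log m)$, so the last fraction tends to $\theta$. Let $m\to\infty$ and then $H\to\infty$. $\square$

### *Proof of Proposition* 2

Put $h=1/(2^{K-1}-1)\leq2^{2-K}$. The subset sums of $h,2h,\ldots,2^{K-2}h$ and $-2^{K-1}h$ include every multiple of $h$ in $[-1,1]$. If $\sigma^-\leq t\leq\sigma^+$ are consecutive multiples, then $(\sigma^+-t)(t-\sigma^-)\leq h|t|$. Diagonal dominance gives $\sum_k|\Omega_{jk}|\leq2$, so $\nu^2\leq2h$. Lemma A1 completes the proof. $\square$

### *Proof of Theorem* 3

Rescale $V$ so that $\|V^{-1}\|=1$. Let $P$ be the orthogonal projection onto the vectors that are constant within regions, and put
$$
U=V^{-1}P+PV^{-1}-PV^{-1}P .
$$
Then $U$ is symmetric and $PU=PV^{-1}$. Since $\|Pe_k\|\leq m_0^{-1/2}$, the entries of $U$ have modulus at most $3m_0^{-1/2}$. With $c=6m_0^{-1/2}$, the matrix $F=\mathbf 1\mathbf 1^{\mathrm T}/2+U/c$ therefore has entries in $[0,1]$.

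The theorem of Beck & Fiala (1981) states that numbers in $[0,1]$, each occurring in at most $t$ of a given collection of sums, can be rounded to 0 or 1 so that no sum changes by more than $t$. Apply it to the numbers $F_{jk}$ $(j\leq k)$ and the sums $\sum_{k\in\mathcal R}F_{jk}$, one for each node $j$ and region $\mathcal R$. Here $t=2$, and we obtain a network $\Pi_1$ with
$$
\|(\Pi_1-F)P\|_F^2=\sum_j\sum_{\mathcal R}|\mathcal R|^{-1}\Big\{\sum_{k\in\mathcal R}(\Pi_1-F)_{jk}\Big\}^2\leq\frac{4bm}{m_0}.
$$

For a regional design, $x=Px$ and $x^{\mathrm T}\mathbf 1\mathbf 1^{\mathrm T}\epsilon=D^{\mathrm T}x^{\mathrm T}\epsilon$. Hence $s=x^{\mathrm T}U\epsilon$, and
$$
s-c\,x^{\mathrm T}\Pi_1\epsilon+\frac c2D^{\mathrm T}x^{\mathrm T}\epsilon=-c\,x^{\mathrm T}P(\Pi_1-F)\epsilon .
$$
The right side has variance at most $c^2(4bm/m_0)\kappa E(x^{\mathrm T}x)$, and $E(x^{\mathrm T}x)\leq\kappa J_0$. The result follows from (1). $\square$
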